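\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\tx}{\mathsf{tx}}
\newcommand{\fee}{\mathsf{fee}}
\newcommand{\ledger}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\node}{\mathsf{F}^{\star}}
\newenvironment{proofof}[1]{\par\addvspace{6pt}\noindent\textit{Proof of #1.}\ }{\qed\par\addvspace{6pt}}

\title{Entangled Transactions in the SMR Game:\\ Decaying Censorship and the Price of Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Entangled Transactions in the SMR Game}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Avarikioti, Sofikitis and Stefo study state machine replication in a network
with delay bound $\Delta$, one honest full node, $f$ Byzantine validators and
$2f+1$ rational ones. In their protocol, an adversary who spends only his
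rewards can censor almost a $\rho=f/(2f+1)$ fraction of the pending fees
forever. Inclusion is guaranteed only to a transaction that pays about as much
as all other pending transactions together.

We remove this threshold for a static committee, keeping their incentive model,
their reward rule and their unbounded blocks. A client listens for $2\Delta$
rounds and signs, inside its transaction, references to the transactions it has
heard. Among honest transactions that have waited $3\Delta$ rounds, the fee
value that rewards can keep censored for $j$ heights then falls from $\rho V$ to
$\rho^jV$, where $V$ is the value pending at the first of these heights. With an
additional budget $\B$, the adversary excludes such a transaction of fee
$\phi>0$ from at most $\log_{1/\rho}(V/\phi)+\B/((1-\rho)\phi)$ blocks. For our
construction this is tight up to two blocks.

We also bound the delay in rounds, including stalls. For this we release a fee
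only when its payer, who must stay awake, acknowledges timely confirmation, and
we assume that a deviating coalition must be prepaid for the rewards it loses
for good. With $n=2k-1$ validators and any $1\le f<k$, delaying one transaction
then costs at least a $(k-f)/n$ fraction of the releasable fees offered in the
meantime, up to a fixed latency. If these fees have infinite sum, every honest
transaction is confirmed against any finite budget. No deterministic always-safe
protocol that mints no coins and slashes only on evidence guarantees a larger
fraction as the price of halting the ledger.
\end{abstract}

\section{Introduction}

A proof-of-stake blockchain asks its validators to maintain a common log, a task
known as state machine replication (SMR). Classical
protocols~\cite{pbft,hotstuff} do so when more than two thirds of the validators
are honest. Avarikioti, Sofikitis and Stefo~\cite{smrgame} recently considered a
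committee in which nobody is honest: $f$ validators are Byzantine, and the other
$2f+1$ take any bribe that leaves them better off. They showed that synchrony
and a single honest full node keep clients safe whatever the committee does.

Liveness fares worse. The adversary collects up to a $\rho=f/(2f+1)$ share of
the fees in each block, and can use it to compensate rational signers for the
fees that the block leaves out. Theorem~2 of~\cite{smrgame} states that the
value censored at a height is less than $\rho$ times the pending value plus the
amount drawn from his budget, and that this is tight. While other transactions
keep arriving, he can repeat the attack on the same victim at every height.
Accordingly, their liveness theorem covers only a transaction whose fee exceeds
$f/(f+1)$ times the sum of all other pending
fees~\cite[Theorem~3 and Remark~1]{smrgame}. In effect, honest clients finance
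the censorship of one another. We ask whether this can be prevented when no
validator is honest.

\subsection{Related Work}

\noindent\textbf{Rational and Byzantine validators.}
The closest work is~\cite{smrgame}. We use its model, its finalization layer and
its accounting of bribes at a single height. The layer builds on the freezing
gadget of Sridhar, Zindros and Tse~\cite{bettersafe}. CoBRA~\cite{cobra} also
considers bribes paid from rewards and obtains eventual inclusion, but it
requires more than a third of the validators to be honest.

\noindent\textbf{The cost of censorship.}
Fox, Pai and Resnick~\cite{fox} measure censorship resistance by the bribe
needed to exclude a transaction, and raise it with concurrent proposers. Saraf
et al.~\cite{saraf} compute the resulting equilibria when proposers do not
collude. Inclusion lists~\cite{focil} constrain the proposer instead. Under
FairFIL~\cite{fairfil}, censorship beyond one slot forfeits a full block reward,
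provided that the attesting committee cannot be bribed. Amoussou-Guenou and
Canidio~\cite{clientled} let clients steer the fork choice by referencing
blocks, with $2f+1$ honest replicas. In our setting a whole quorum may be
bought, so no group of validators can be trusted to enforce inclusion.

\noindent\textbf{Entanglement.}
Tying items together so that one cannot be removed alone is an old idea. It
appears in Tangler~\cite{tangler} and in the all-or-nothing integrity of Aspnes
et al.~\cite{aspnes}, and transactions approve earlier transactions in the
Tangle~\cite{popov}. Somsen~\cite{somsen} suggested putting fee pressure on
censoring miners through transactions that are valid only on top of chosen
blocks. Abram et al.~\cite{abram} arrange transactions in a directed acyclic
graph, so that a proposer who omits one forgoes the fees built on it. They note
that colluding parties can attach the remaining transactions anew. We prevent
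this by placing the references under the signature of the payer, and we use the
honest full node to ensure that they reach every sufficiently old honest
transaction. Our contribution is the resulting bounds on bribery, and not the
idea of references.

\noindent\textbf{Limits for sleepy clients.}
Sridhar et al.~\cite[Theorems~3 and~4]{majority} show that sleepy clients who
must always be safe can be given liveness against fewer than half of the
validators, and not against half. Our impossibility proof adapts their two-world
argument and adds a bound on the price of the validators it needs.

\subsection{Our Work}

The censorship bound of~\cite{smrgame} is tight for its protocol, so any
improvement must change the protocol. We change what a client signs. A later
honest transaction becomes impossible to include before an earlier one. An
adversary who censors therefore cuts off his own income, while the fees for
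which he must compensate the signers accumulate.

\noindent\textbf{Assumptions.}
We work in the static model of~\cite{smrgame}, which has synchrony, one honest
full node and unbounded blocks. Our protocol makes a client that has just woken
wait $2\Delta$ rounds before it submits, and it lets the ledger record
transactions that have no effect. The first two results below use the incentive
assumptions of~\cite{smrgame} unchanged. The third uses a different reward rule
and a different rationality assumption.

\noindent\textbf{Contributions.}
\begin{itemize}
\item \emph{Censorship decays geometrically.} Consider honest transactions that
have waited $3\Delta$ rounds. Using rewards alone, the adversary keeps at most
$\rho^jV$ of their value censored for $j$ heights, where $V$ is the honest value
pending at the start (Theorem~\ref{thm.censorship}). In~\cite{smrgame} he can
keep almost $\rho V$ censored for every $j$. The bound for $j=1$ is unchanged.
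\item \emph{Inclusion for every positive fee.} After the same wait, a
transaction of fee $\phi>0$ misses at most $\log_2(V/\phi)+2\B/\phi$ blocks
against a budget $\B$. If fees of value $\lambda$ arrive at each height, a
transaction of any fee misses at most $1+\sqrt{(2V+4\B)/\lambda}$ blocks
(Theorem~\ref{thm.liveness}). As in~\cite{smrgame}, these bounds count certified
blocks and do not cover stalls.
\item \emph{The price of delay.} Suppose that fees are released by receipts from
payers who stay awake, and that deviating validators must be prepaid for their
permanent losses. Let $k=\lceil n/2\rceil$ and $1\le f<k$. Then every way of
delaying a transaction costs at least a fraction $\kappa^*=(k-f)/(2k-1)$ of the
fees that such payers offer during the delay, up to a fixed latency
(Theorem~\ref{thm.delay}). This includes stalls and withheld certificates, whose
delay is not bounded in~\cite{smrgame}. For halting the ledger altogether,
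$\kappa^*$ is optimal among deterministic always-safe protocols that mint no
coins and slash only on evidence (Theorem~\ref{thm.optimal}).
\end{itemize}

\noindent\textbf{Organization.}
Section~\ref{sec.model} recalls the model. Sections~\ref{sec.construction}
and~\ref{sec.analysis} present entangled transactions and their guarantees.
Section~\ref{sec.delay} treats delay in rounds, and Section~\ref{sec.discussion}
lists what remains open. The appendix contains the proofs.

\section{Model}\label{sec.model}

\subsection{System Model}

\noindent\textbf{Parties.}
There are validators, full nodes and clients. Until Section~\ref{sec.delay}, the
committee is a fixed set of $n=3f+1$ validators with known keys and stake $D$
each. Of these, $f\ge1$ are Byzantine and $q=2f+1$ are rational. We put
$\rho=f/q<1/2$. Validators never sleep. Full nodes have no stake and no
registered identity. One of them, $\node$, is honest, always awake and reachable
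by everyone, and nobody knows which one it is. Clients may sleep, and they talk
only to validators and full nodes. The adversary controls the Byzantine
validators, the other full nodes and any number of clients.

\noindent\textbf{Time and network.}
Rounds are numbered from $0$ and clocks agree. A message sent at round $r$
arrives by round $r+\Delta$ if its recipient is awake during $[r,r+\Delta]$.
Within this bound the adversary schedules delivery. Messages that a sleeping
client misses are lost. In each round a party handles incoming messages first.
To \emph{multicast} is to send to every party one can talk to. Signatures and
hashes are ideal. By any given round, only finitely many clients have woken and
finitely many messages have been sent.

\noindent\textbf{Transactions.}
A transaction $\tx$ offers a fee $\tx.\fee\ge0$, and $\F(X)$ is the total fee of
a set $X$. A transaction is \emph{honest} if an honest client submits it. All
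others are attributed to the adversary. Honest transactions are funded: they
execute and pay their fee whenever they are included. Blocks have no size limit,
and inclusion is free for validators.

\noindent\textbf{Ledgers and certificates.}
A ledger is a hash chain of blocks from genesis. Its block $b_h$ of height $h$
is proposed at a round $r_h$, and $r_h$ is nondecreasing in $h$. Two ledgers
\emph{conflict} if neither is a prefix of the other, and two blocks conflict if
the ledgers ending in them do. The validators run a protocol $\Pi$ that
\emph{certifies} a block with $q$ signatures. A \emph{witness} is a valid ledger
with a certificate for each block, where validity is a deterministic predicate.
We assume that $\Pi$ is accountable: a validator whose signature is on the
certificates of two conflicting blocks loses its stake. As in~\cite{smrgame},
$\bar\F<D$ denotes an upper bound on the fees of a block. It is used only to
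exclude conflicting certificates.

\subsection{Ledger Properties}

A protocol is \emph{always safe} if, for every strategy of the validators, no
two outputs of honest clients conflict. We state liveness through the following
notion, which takes the form of~\cite[Theorem~3]{smrgame}.

\begin{definition}[Settlement]
A transaction is \emph{settled by round $s$} if, for every $s'\ge s$, each
honest client that is awake during $[s',s'+4\Delta]$ has it in its output at
round $s'+4\Delta$.
\end{definition}

\begin{definition}[Pending and censored value]\label{def.censored}
Fix a witness. Let $P_h$ be the set of honest transactions that were submitted
by round $r_h-\Delta$ and lie in no block below height $h$. The value
\emph{censored for $j$ heights from $h$} is
\[
 C_{h,j}=\F\bigl(P_h\setminus(b_h\cup\dots\cup b_{h+j-1})\bigr).
\]
The value that has \emph{arrived} after $i$ heights is
$A_{h,i}=\F(P_{h+i}\setminus P_h)$.
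\end{definition}

\subsection{Utilities}\label{sec.utilities}

The following rules are those of~\cite{smrgame}.

\noindent\textbf{Rewards and budget.}
When an honest client outputs a block, its fees are divided equally among the
$q$ signers of its certificate. Let $g_h$ be the share of the adversary at
height $h$. Each side payment he makes is charged to the height of the action it
buys. A fee that he pays in $b_h$ is a side payment charged to $h$. The amount
by which the payments charged to $h$ exceed $g_h$ is denoted $\B_h\ge0$. It
comes from a finite budget $\B$, so $\sum_h\B_h\le\B$. Promises of future
payments have no value.

\noindent\textbf{Adversarial participation.}
The adversary places up to $f$ of his signatures in each certificate. A rational
signer of $b_h$ compares it with the block obtained by appending the other
pending transactions that it holds at round $r_h$. It values that block at $1/q$
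of its fees, since the rational validators can certify it by themselves. If the
longer block carries $c>0$ more fees, it signs $b_h$ exactly when it is paid
more than $c/q$ for doing so.

\section{Construction}\label{sec.construction}

\noindent\textbf{Finalization.}
We keep the layer of~\cite{smrgame}. Validators send certified blocks to the
full nodes. A full node stores and relays each new one, and answers a request
with everything it has stored. A client multicasts a request whenever it wakes,
including the first time, and relays the certified blocks it receives. When it
first has a witness for a ledger $\ledger$, it waits $2\Delta$ rounds. It then
outputs $\ledger$ if it has stayed awake, has no witness for a conflicting
ledger, and $\ledger$ extends its current output. Only the output survives
sleep. A client that has witnesses for two conflicting ledgers is \emph{frozen}.

\noindent\textbf{References.}
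A transaction consists of a payload, a fee and a set of hashes of other
transactions, which it \emph{references}. The payer signs all three together.
The \emph{ancestors} of a transaction are those reachable from it through
references. We define completeness in a set $X$ inductively: a correctly signed
member of $X$ is \emph{complete} if each of its references is the hash of a
complete member of $X$. A party \emph{holds} a transaction if the transaction is
complete among those the party has received. Full nodes store, relay and serve
transactions just as they do certified blocks.

\noindent\textbf{Clients.}
A client submits with Algorithm~\ref{alg.submit}. Every transaction it holds
becomes an ancestor of the new one. The transaction is \emph{submitted} at the
round of the multicast, and the client may then go to sleep. Because the
ancestors are sent along, every validator holds it $\Delta$ rounds later.

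\begin{algorithm}[t]
\caption{Submission by an honest client.}\label{alg.submit}
\begin{algorithmic}[1]
\Function{Submit}{payload, fee}
  \State wait until awake for the last $2\Delta$ rounds
  \State $X\gets$ the transactions held
  \State $R\gets$ the hashes of the members of $X$ that no member of $X$ references
  \State $\tx\gets$ the signed triple (payload, fee, $R$)
  \State multicast $X\cup\{\tx\}$
\EndFunction
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Validity.}
A ledger is valid if its transactions are distinct and correctly signed, and
each comes after all those it references. A transaction that cannot be executed
at its position, or cannot pay its fee, is \emph{void}. It stays in the ledger,
changes no balance and pays nothing. The adversary therefore cannot block an
honest transaction by having it reference a double-spend. A validator can always
extend a valid ledger by all the other transactions it holds, listing ancestors
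first. Proposers order their blocks in this way, and $\Pi$ is otherwise
unchanged.

\noindent\textbf{Intuition.}
While an honest transaction is missing from the ledger, no honest transaction
submitted $2\Delta$ or more rounds after it can enter. Clients enforce this when
they check a witness, so a bribed quorum cannot override it. The adversary must
live on the fees that were already pending. To fund one height from rewards, he
has to include at least a $1-\rho$ fraction of them, which leaves at most a
$\rho$ fraction for the next height.

\section{Analysis}\label{sec.analysis}

The proofs for this section are in Appendix~\ref{app.analysis}.

\subsection{Safety}

The finalization layer retains its guarantees.

\begin{proposition}[Finalization~\cite{smrgame}]\label{prop.final}
\begin{enumerate}
\item The construction is always safe.
\item Suppose that $\node$ never has witnesses for two conflicting ledgers. Then
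no honest client freezes, and if $\node$ has a witness for $\ledger$ by round
$s$, every transaction of $\ledger$ is settled by round $s$.
\item If $\B\le D-\bar\F$, no two conflicting blocks are certified.
\end{enumerate}
Items 1 and 2 hold for any size of the committee and of the certificates.
\end{proposition}

References add a second property that needs no incentives.

\begin{lemma}[Precedence]\label{lem.precedence}
Let honest transactions $\tx$ and $\tx'$ be submitted at rounds $r$ and
$r'\ge r+2\Delta$. For every strategy of the validators, each valid ledger that
contains $\tx'$ contains $\tx$ at an earlier position.
\end{lemma}

\subsection{Liveness}

\begin{theorem}[Censorship]\label{thm.censorship}
Assume adversarial participation and fix a witness of height at least $h+j-1$,
where $j\ge1$. Suppose that some honest transaction submitted by round
$r_h-3\Delta$ lies in no block of height at most $h+j-1$. Put $V=\F(P_h)$. Then
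\begin{equation}\label{eq.decay}
 C_{h,j}\le\rho^jV+\sum_{i=0}^{j-1}\rho^{\,j-1-i}
 \bigl(\B_{h+i}-(1-\rho)A_{h,i}\bigr),
\end{equation}
and
\begin{equation}\label{eq.all}
 \sum_{i=0}^{j-1}\B_{h+i}\ge(1-\rho)\sum_{i=0}^{j-1}\F(P_{h+i})-V .
\end{equation}
\end{theorem}

Without a budget, (\ref{eq.decay}) gives $C_{h,j}\le\rho^jV$. To read
(\ref{eq.all}), note that $(1-\rho)\F(P_{h+i})$ is what the rational signers
must be paid to omit \emph{every} pending honest transaction at height $h+i$.
Apart from a one-time credit of $V$, censoring a single transaction costs that
much at each height, and the cost falls on the budget.

\begin{theorem}[Liveness]\label{thm.liveness}
Assume adversarial participation. Let an honest transaction $\tx$ of fee $\phi$
be submitted at round $r$. For items 1 and 2, fix a witness and a height $h$
with $r_h\ge r+3\Delta$, put $V=\F(P_h)$, and suppose that the witness reaches
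height $h+N-1$ without including $\tx$, where $N\ge1$.
\begin{enumerate}
\item If $\phi>0$, then
\begin{equation}\label{eq.heights}
 N\le\log_{1/\rho}\frac V\phi+\frac{\B}{(1-\rho)\phi}.
\end{equation}
In particular, $N\le\log_2(V/\phi)+2\B/\phi$.
\item If $\F(P_{h+i}\setminus P_{h+i-1})\ge\lambda>0$ for $1\le i<N$, then
$N\le1+\sqrt{(2V+4\B)/\lambda}$, even when $\phi=0$.
\item Suppose that $\B\le D-\bar\F$ and that $\node$ receives witnesses of
unbounded height. If $\phi>0$, or if some honest transaction with a positive fee
is submitted at round $r+2\Delta$ or later, then $\tx$ is eventually settled.
\end{enumerate}
\end{theorem}

Neither the rate $\rho$ nor the bound (\ref{eq.heights}) can be improved for
this construction. As in the tightness proof of~\cite{smrgame}, we let the
adversary have his blocks proposed by a Byzantine validator or a paid signer,
and we let an awake honest client confirm them.

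\begin{proposition}[Tightness]\label{prop.tight}
Assume adversarial participation. In each case below there is a set $P$ of
honest transactions with $\F(P)=V$ such that the adversary achieves the stated
outcome if $P_h=P$ and no other transaction is pending or arrives.
\begin{enumerate}
\item For $V>0$, $j\ge1$ and $0<\theta<\rho$, he achieves $C_{h,j}=\theta^jV$
without drawing on his budget.
\item For $\B>0$, $\phi>0$ and $V>\phi/\rho$, he excludes a transaction of fee
$\phi$ for a number of heights within $2$ of the right-hand side of
(\ref{eq.heights}).
\end{enumerate}
\end{proposition}

\section{Pricing Delay}\label{sec.delay}

Theorem~\ref{thm.liveness} shares three restrictions with~\cite{smrgame}. It
counts heights, so it says nothing when the committee stalls. Its signers treat
a postponed fee as lost. Its adversary cannot save rewards, and his budget must
be too small to buy a freeze. We now lift these restrictions, at the price of a
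new reward rule and a different assumption on rational validators.

\subsection{Setting and Construction}

\noindent\textbf{Committee.}
The number $n$ of validators is now arbitrary. Put $k=\lceil n/2\rceil$. There
are $f$ Byzantine validators, with $1\le f<k$, and the rest are rational. The
protocol $\Pi$ is run by $m\le n$ \emph{active} validators and fixes its own
certificate size. We use neither slashing nor adversarial participation.

We say that $\Pi$ has \emph{resilience $t$} and \emph{latency $\Lambda$} if the
following hold whenever at most $t$ active validators ever deviate. No two
conflicting blocks are certified. Moreover, a transaction that all the other
active validators hold at round $r$ lies in a ledger for which $\node$ has a
witness by round $r+\Lambda$. The next lemma is a standard use of authenticated
broadcast.

\begin{lemma}[Majority protocol]\label{lem.majority}
There is a deterministic protocol with $m=2k-1$ active validators, resilience
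$k-1$ and latency $(k+2)\Delta$.
\end{lemma}

\noindent\textbf{Receipts.}
We add a simple escrow to the construction of Section~\ref{sec.construction}.
Let $T=\Lambda+5\Delta$. A transaction submitted at round $r$ has
\emph{deadline} $r+T$. If its client stays awake until the deadline and has the
transaction in its output at that round, it multicasts a \emph{receipt}. This is
a transaction with no fee and no references that names the original one and is
signed by the same payer. Receipts are not counted among the honest transactions
below.

A fee is debited when its transaction is included. Once the ledger also contains
the receipt, the fee is divided equally among the $m$ active validators. They
receive it when an honest client outputs that ledger. A fee without a receipt is
never paid out or refunded, so a client saves nothing by withholding the
receipt.

\noindent\textbf{Workloads.}
A \emph{workload} fixes in advance the honest clients, the rounds in which they
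are awake, and the rounds and fees of their submissions. An honest transaction
is \emph{attended} if its client stays awake until its deadline. We write
$W[x,y]$ for the total fee of the attended transactions submitted in rounds $x$
through $y$, and $W[x,\infty)$ when there is no upper limit. An attended
transaction is \emph{late} if it is not in the output of its client at the
deadline. So that rewards can be received, we assume in the analysis of our
construction that honest clients are awake for periods of $4\Delta$ rounds at
arbitrarily late times.

\begin{lemma}[Compliance]\label{lem.compliance}
Let $\Pi$ have resilience $t\ge f$ and latency $\Lambda$.
\begin{enumerate}
\item If a transaction with deadline at most $s$ is late, or two conflicting
blocks are certified by round $s$, then at least $t+1-f$ active rational
validators have deviated by round $s$.
\item If no rational validator deviates, every active validator receives $1/m$
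of every attended fee, whatever the adversary does.
\end{enumerate}
\end{lemma}

\noindent\textbf{Assumptions.}
No execution pays a validator more from honest fees than item 2 does, and safety
rules out gains from double-spending. The \emph{shortfall} of a set of active
validators in an execution is the sum of their shares of attended fees that they
never receive.

\begin{definition}[Patience]\label{def.patience}
The rational validators are \emph{patient} if the following holds at every round
$s$. The active rational validators that have deviated by round $s$ have
together received, by that round, side payments at least equal to the infimum of
their shortfall over all continuations of the execution from round $s$ under the
same workload.
\end{definition}

In words, a coalition deviates only if it is no worse off than under compliance
by all rational validators. This is the comparison behind strong and resilient
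equilibria~\cite{aumann,adgh}, here with transfers inside the coalition and with
the rule of~\cite{smrgame} that promises do not count. Patient validators know
the workload and do not discount, so a postponed reward needs no compensation.
Like adversarial participation, patience excludes coordination failures in which
everyone accepts a token bribe because the others are expected to accept it.

The adversary may now save all his rewards. Let $S(s)$ be his total side
payments by round $s$, including the fees of his own transactions that reach
rational validators. We require only that $S(s)$ be at most $\B$ plus the
rewards he has received from honest fees by round $s$.

\subsection{Analysis}

The proofs for this section are in Appendix~\ref{app.delay}.

\begin{theorem}[Price of delay]\label{thm.delay}
Let $\Pi$ have resilience $t\ge f$ and latency $\Lambda$, and put
$\kappa=(t+1-f)/m$. The construction with receipts is always safe. If the
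rational validators are patient, the following hold.
\begin{enumerate}
\item If an honest transaction submitted at round $r$ is in the output of no
honest client at round $s$, then $S(s)\ge\kappa W[r+2\Delta,s-T]$.
\item If no honest client ever outputs an honest transaction, the side payments
total at least $\kappa W[0,\infty)$.
\item Suppose that $W[0,\infty)=\infty$, and let $\B$ be any finite budget. Then
no honest client freezes. Every honest transaction submitted at round $r$,
whatever its fee and whether or not it is attended, is settled by the first
round $s$ with
\[
 \kappa W[r+2\Delta,s-T]>\B+\frac fm\,W[0,r+2\Delta].
\]
\end{enumerate}
With the protocol of Lemma~\ref{lem.majority}, $\kappa$ equals
\[
 \kappa^*=\frac{k-f}{2k-1}.
\]
\end{theorem}

For $n=3f+1$ we have $\kappa^*>1/6$. A protocol of resilience $f$ run by the
same committee gives only $\kappa=1/n$, although item 3 still yields liveness.

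\subsection{Optimality of the Price}

A different protocol might reward validators unequally, defer their pay, or ask
more of its clients. We show that none of this raises the guaranteed price of
halting the ledger. Call a protocol for validators, full nodes and sleepy
clients \emph{admissible} if it is deterministic and always safe, and satisfies
three conditions.
\begin{enumerate}
\item[(a)] A client's transaction appears in an output ledger only if that
client signed it.
\item[(b)] Rewards are nonnegative, and their sum is at most the total fee of
the submitted transactions.
\item[(c)] A validator is penalized only on \emph{evidence}: a set of messages
signed by it such that in no execution in which it follows the protocol does it
sign them all.
\end{enumerate}
The construction with receipts over the protocol of Lemma~\ref{lem.majority} is
admissible.

\begin{theorem}[Optimality]\label{thm.optimal}
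For every admissible protocol there are a round $r^\circ$ and a finite set $Z$
of clients with the following property. Take any workload of finite total fee
$V$ whose clients are outside $Z$ and first wake after round $r^\circ$. Take any
execution $E$ of it in which everyone follows the protocol and no other fees are
offered, and any $\varepsilon>0$. Then the adversary can corrupt $f$ validators
and recruit at most $k-f$ others so that:
\begin{enumerate}
\item each recruit is paid in advance more than its total reward in $E$, and is
never penalized;
\item the payments total at most $\kappa^*V+\varepsilon$; and
\item no honest client ever outputs a transaction of the workload.
\end{enumerate}
\end{theorem}

For such workloads in which every transaction is attended,
Theorems~\ref{thm.delay} and~\ref{thm.optimal} match: the best achievable price
of halting the ledger is $\kappa^*V$, whatever the stake.
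Theorem~\ref{thm.optimal} also shows that liveness against every finite budget
cannot be guaranteed for workloads of finite total fee.

\section{Discussion}\label{sec.discussion}

\paragraph{Clients that omit references.}
Honest clients follow the protocol, although one of them might prefer to
overtake a censored transaction. The argument tolerates some of this. Suppose
that each block also carries fees of at most $\mu$ from third parties who omit
references. These add at most $\rho\mu$ to the income of the adversary at each
height. The proof of Theorem~\ref{thm.liveness}(2) then gives
$\lambda N(N-1)/2\le V+2\B+\mu N$, which bounds $N$ for every $\lambda>0$.

\paragraph{Collateral delay.}
While one transaction is censored, later honest transactions wait with it. This
is what makes censorship expensive, and the theorems bound the wait. A targeted
attack is nevertheless felt by every client while it lasts.

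\paragraph{Block size and changing committees.}
We rely on unbounded blocks, since the adversary can make honest clients
reference any number of void transactions. We have not tried to reduce
communication. Bounded blocks would need a rule for which transactions may be
referenced, and we do not know whether the geometric decay survives. We have
also not treated changing committees. There, a validator about to leave has few
future fees to lose, so the argument against freezes in
Theorem~\ref{thm.delay} does not carry over.

\begin{thebibliography}{99}

\bibitem{adgh}
Abraham, I., Dolev, D., Gonen, R., Halpern, J.Y.: Distributed computing meets
game theory: robust mechanisms for rational secret sharing and multiparty
computation. In: PODC, pp. 53--62 (2006)

\bibitem{abram}
Abram, M., et al.: Democratising blockchain: A minimal agency consensus model.
arXiv:2006.05390 (2020)

\bibitem{clientled}
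Amoussou-Guenou, Y., Canidio, A.: How not to be censored: Inclusion safety in
client-led consensus. arXiv:2610.29497 (2026)

\bibitem{aspnes}
Aspnes, J., Feigenbaum, J., Yampolskiy, A., Zhong, S.: Towards a theory of data
entanglement. Theoretical Computer Science 389, 26--43 (2007)

\bibitem{aumann}
Aumann, R.J.: Acceptable points in general cooperative $n$-person games. In:
Contributions to the Theory of Games IV. Princeton University Press (1959)

\bibitem{cobra}
Avarikioti, Z., Kokoris Kogias, E., Neiheiser, R., Stefo, C.: CoBRA: A universal
strategyproof confirmation protocol for quorum-based proof-of-stake blockchains.
arXiv:2503.16783 (2025)

\bibitem{smrgame}
Avarikioti, Z., Sofikitis, O., Stefo, C.: Playing the SMR game with existential
honesty. arXiv:2611.24586 (2026)

\bibitem{pbft}
Castro, M., Liskov, B.: Practical Byzantine fault tolerance. In: OSDI,
pp. 173--186 (1999)

\bibitem{ds}
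Dolev, D., Strong, H.R.: Authenticated algorithms for Byzantine agreement. SIAM
Journal on Computing 12(4), 656--666 (1983)

\bibitem{fox}
Fox, E., Pai, M.M., Resnick, M.: Censorship resistance in on-chain auctions. In:
AFT, LIPIcs 282, pp. 19:1--19:20 (2023)

\bibitem{popov}
Popov, S.: The Tangle. White paper (2018)

\bibitem{saraf}
Saraf, A., Kaklamanis, I., Wadhwa, S., Elsheimy, F.: Price of censorship:
Censorship resistance and throughput under rational concurrent proposers.
arXiv:2607.16995 (2026)

\bibitem{somsen}
Somsen, R.: Guiding transaction fees towards a more censorship resistant
outcome. Bitcoin development mailing list (September 2018)

\bibitem{fairfil}
Spiesberger, P., Hartenstein, H.: Accountable transaction inclusion lists:
Enhancing Ethereum's censorship resistance. arXiv:2607.22040 (2026)

\bibitem{majority}
Sridhar, S., Tas, E.N., Neu, J., Zindros, D., Tse, D.: Consensus under adversary
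majority done right. In: Financial Cryptography and Data Security (2025).
arXiv:2411.01689

\bibitem{bettersafe}
Sridhar, S., Zindros, D., Tse, D.: Better safe than sorry: Recovering after
adversarial majority. arXiv:2310.06338 (2023)

\bibitem{focil}
Thiery, T., et al.: EIP-7805: Fork-choice enforced inclusion lists (FOCIL).
Ethereum Improvement Proposals (2024)

\bibitem{tangler}
Waldman, M., Mazi\`eres, D.: Tangler: A censorship-resistant publishing system
based on document entanglements. In: CCS (2001)

\bibitem{hotstuff}
Yin, M., Malkhi, D., Reiter, M.K., Gueta, G.G., Abraham, I.: HotStuff: BFT
consensus with linearity and responsiveness. In: PODC, pp. 347--356 (2019)

\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec.analysis}}\label{app.analysis}

We first extend the delivery argument of~\cite{smrgame} to transactions. An
\emph{item} is a certified block or a transaction.

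\begin{lemma}[Delivery]\label{lem.delivery}
If $\node$ has received an item by round $s-\Delta$, then every honest client
that is awake during $[s-2\Delta,s]$ has it at round $s$.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem.delivery}}
Let $x\le s-\Delta$ be the round at which $\node$ first received the item, and
let $w\le s-2\Delta$ be the round at which the client last woke. If $w\le x$,
the relay sent by $\node$ at round $x$ reaches the client by round
$x+\Delta\le s$. If $w>x$, the request of the client reaches $\node$ by round
$w+\Delta$. The answer contains the item and arrives by round $w+2\Delta\le s$.
In both cases the client stays awake until round $s$ and keeps the item.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop.final}}
Item 3 is~\cite[Lemma~1]{smrgame}, which does not depend on the validity
predicate. We repeat the arguments for the other items to show that they do not
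use the certificate size.

Item 1. Let honest clients output $\ledger_1$ and $\ledger_2$ at rounds
$s_1\le s_2$. The first relayed its witness by round $s_1-2\Delta$, so $\node$
had it by round $s_2-\Delta$. The second is awake during $[s_2-2\Delta,s_2]$. By
Lemma~\ref{lem.delivery} it has the witness for $\ledger_1$ when it outputs
$\ledger_2$, so the ledgers do not conflict.

Item 2. Every witness that an honest client ever has reaches $\node$. Hence no
honest client freezes, and none has seen or output a ledger that conflicts with
$\ledger$. A client that is awake during $[s',s'+4\Delta]$, with $s'\ge s$, has
the witness for $\ledger$ by round $s'+2\Delta$ by Lemma~\ref{lem.delivery}. Its
wait ends by round $s'+4\Delta$. It then outputs $\ledger$, unless its output
already extends $\ledger$.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem.precedence}}
The client of $\tx$ multicasts it with all its ancestors, so $\node$ has them by
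round $r+\Delta\le r'-\Delta$. The client of $\tx'$ is awake during
$[r'-2\Delta,r']$. By Lemma~\ref{lem.delivery} it has all of them at round $r'$,
so $\tx$ belongs to the set $X$ of Algorithm~\ref{alg.submit}. This set is
finite, and its references form no cycle because completeness is defined
inductively. Every member of $X$ is therefore equal to, or an ancestor of, a
member that no other member references. Thus $\tx$ is an ancestor of $\tx'$. The
references of $\tx'$ are fixed by its signature, and those of its ancestors by
their hashes. In a valid ledger, every ancestor of $\tx'$ precedes it.
\end{proofof}

The next lemma is the one-height accounting of~\cite[Theorem~2]{smrgame},
restricted to honest fees.

\begin{lemma}[One height]\label{lem.one}
Assume adversarial participation and fix a witness. Let $y$ be the total fee of
the honest transactions in $b_h$, and let $c=\F(P_h\setminus b_h)$. Then
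$(1-\rho)c\le\rho y+\B_h$.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem.one}}
We may assume $c>0$. Every rational signer holds all of $P_h$ at round $r_h$.
Appending its other pending transactions to $b_h$, ancestors first, gives a
valid block. The transactions of $b_h$ execute as before, and the appended
honest ones pay their fees. The longer block thus carries at least $c$ more
fees, and the signer must be paid more than $c/q$. There are at least
$q-f=(1-\rho)q$ rational signers, so these payments exceed $(1-\rho)c$.

Let $a$ be the fees that the adversary's transactions pay in $b_h$. They are
also charged to height $h$, and $g_h\le\rho(y+a)$. Therefore
$(1-\rho)c+a\le\rho(y+a)+\B_h$. The claim follows from $\rho a\le a$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm.censorship}}
Write $C_i=C_{h,i}$ and $A_i=A_{h,i}$, so that $C_0=V$. Let the missing
transaction be submitted at round $r\le r_h-3\Delta$, and fix $0\le i<j$.

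The ledger ending at $b_{h+i}$ is valid and does not contain the missing
transaction. By Lemma~\ref{lem.precedence}, each honest transaction in $b_{h+i}$
was submitted before round $r+2\Delta\le r_h-\Delta$. It lies in no earlier
block, so it belongs to $P_h$. The honest fees in $b_{h+i}$ are therefore
exactly $C_i-C_{i+1}$.

The set $P_{h+i}$ consists of the members of $P_h$ not yet included, of value
$C_i$, and of $P_{h+i}\setminus P_h$, of value $A_i$. No member of the second
set is in $b_{h+i}$. Hence
\[
 \F(P_{h+i})=C_i+A_i,\qquad \F(P_{h+i}\setminus b_{h+i})=C_{i+1}+A_i .
\]
Lemma~\ref{lem.one} at height $h+i$ gives
\begin{equation}\label{eq.step}
 (1-\rho)(C_{i+1}+A_i)\le\rho(C_i-C_{i+1})+\B_{h+i},
\end{equation}
or equivalently
\begin{equation}\label{eq.rec}
 C_{i+1}\le\rho C_i+\B_{h+i}-(1-\rho)A_i .
\end{equation}
Iterating (\ref{eq.rec}) proves (\ref{eq.decay}). Adding
$(1-\rho)(C_i-C_{i+1})$ to both sides of (\ref{eq.step}) gives
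\[
 (1-\rho)\F(P_{h+i})\le C_i-C_{i+1}+\B_{h+i}.
\]
Summing over $i$ and using $C_0-C_j\le V$ proves (\ref{eq.all}).
\end{proofof}

\begin{proofof}{Theorem~\ref{thm.liveness}}
In items 1 and 2 the preceding proof applies with $j=N$, and we keep its
notation.

Item 1. Since $\tx\in P_h$ is not included, $C_i\ge C_{i+1}\ge\phi$ for
$0\le i<N$. Put $\beta_i=\B_{h+i}/((1-\rho)\phi)$. We claim that
\begin{equation}\label{eq.potential}
 \log_{1/\rho}(C_i/C_{i+1})\ge1-\beta_i .
\end{equation}
The left side is nonnegative, which settles the case $\beta_i\ge1$. Let
$\beta_i<1$. By (\ref{eq.rec}) and $\phi\le C_{i+1}$,
\[
 \rho C_i\ge C_{i+1}-\beta_i(1-\rho)\phi
 \ge\bigl(1-\beta_i(1-\rho)\bigr)C_{i+1}.
\]
The weighted inequality of arithmetic and geometric means now gives
\[
 \frac{C_i}{C_{i+1}}\ge(1-\beta_i)\cdot\frac1\rho+\beta_i\cdot1
 \ge\Bigl(\frac1\rho\Bigr)^{1-\beta_i},
\]
which is (\ref{eq.potential}). Summing over $i$ yields
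$N\le\log_{1/\rho}(V/C_N)+\sum_i\beta_i$. Since $C_N\ge\phi$ and
$\sum_i\B_{h+i}\le\B$, this proves (\ref{eq.heights}). The simplified bound
follows from $\rho<1/2$.

Item 2. A member of $P_{h+\ell}\setminus P_{h+\ell-1}$ was submitted in the
interval $(r_{h+\ell-1}-\Delta,\;r_{h+\ell}-\Delta]$. For $1\le\ell<N$ these
sets are therefore disjoint from each other and from $P_h$. The blocks
$b_h,\dots,b_{h+N-1}$ contain no honest transaction outside $P_h$, so the sets
with $\ell\le i$ are all contained in $P_{h+i}\setminus P_h$. Thus
$A_i\ge\lambda i$ for $0\le i<N$. Summing (\ref{eq.step}) gives
\[
 (1-\rho)\lambda\frac{N(N-1)}2\le\rho V+\B .
\]
As $\rho<1/2$, we obtain $\lambda N(N-1)/2\le V+2\B$, and so
$(N-1)^2\le(2V+4\B)/\lambda$.

Item 3. By Proposition~\ref{prop.final}(3), the witnesses that $\node$ receives
are prefixes of a single infinite chain. Only finitely many blocks are proposed
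by any round, so this chain has a height $h$ with $r_h\ge r+3\Delta$, and
$\F(P_h)$ is finite. If $\phi>0$, item 1 shows that the chain contains $\tx$.
Otherwise the same argument shows that it contains the later transaction with a
positive fee, and then it contains $\tx$ by Lemma~\ref{lem.precedence}. So
$\node$ eventually has a witness containing $\tx$, and
Proposition~\ref{prop.final}(2) applies.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop.tight}}
Item 1. Put $z_i=\theta^iV$. Let $P$ consist of a transaction $\tx$ of fee $z_j$
and transactions $\tx_i$ of fee $z_i-z_{i+1}$ for $0\le i<j$. Distinct clients
submit them in the same round and all messages take $\Delta$ rounds, so none is
an ancestor of another. At height $h+i$ the adversary has the block $\{\tx_i\}$
proposed and signs it with his $f$ validators. He pays $(z_{i+1}+\eta)/q$ to
each of $f+1$ rational validators, for a small $\eta>0$. The block omits fees of
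value $z_{i+1}$, so they sign. His payments minus his reward are
\[
 (1-\rho)(z_{i+1}+\eta)-\rho(z_i-z_{i+1})=(\theta-\rho)z_i+(1-\rho)\eta .
\]
For small $\eta$ this is negative for all $i<j$. He draws nothing from his
budget, and $C_{h,j}=z_j$.

Item 2. Let $L=\log_{1/\rho}(V/\phi)>1$ and $j=\lceil L\rceil-1$, so that
$1\le j<L$. Then $\theta=(\phi/V)^{1/j}=\rho^{L/j}<\rho$. By item 1 the
adversary excludes $\tx$, whose fee is $\theta^jV=\phi$, for $j$ heights without
using his budget. Let $M=\B/((1-\rho)\phi)$ and $j'=\lceil M\rceil-1<M$. He next
buys $j'$ empty blocks in the same way, at $(1-\rho)(\phi+\eta)$ each. For small
$\eta$ the total is at most $\B$. Finally, $j+j'\ge L+M-2$.
\end{proofof}

\section{Proofs of Section~\ref{sec.delay}}\label{app.delay}

\begin{proofof}{Lemma~\ref{lem.majority}}
We use the broadcast of Dolev and Strong~\cite{ds}. With signatures and at most
$t$ faulty parties, it ends after $t+1$ synchronous steps, and all other parties
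output the same value. That value is the input of the sender if the sender is
not faulty. We take $t=k-1$ and steps of $\Delta$ rounds, and tag every
signature with its instance.

At every round $r$, each of the $2k-1$ active validators starts a broadcast of
the set of transactions it holds. At round $r+k\Delta$, it takes the union $U$
of the sets output by these broadcasts, ignoring malformed values. Its block of
height $r$ extends its previous block and contains the transactions that are
complete in $U$ and not in its earlier blocks. They are listed in a canonical
order with ancestors first. It signs this block and multicasts the signature. A
certificate consists of $k$ signatures of active validators, and a validator
that obtains one sends the certified block to the full nodes.

Suppose that at most $k-1$ active validators deviate. The others, at least $k$
in number, obtain the same sets $U$ and so build the same valid chain. Each
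certificate contains a signature of one of them, so every certified block lies
on this chain. A transaction that they hold at round $r$ is complete in $U$, and
lies in the chain by height $r$. They have certificates for all heights up to
$r$ by round $r+(k+1)\Delta$, and $\node$ has them $\Delta$ rounds later.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem.compliance}}
Item 1. Suppose that at most $t$ active validators have deviated by round $s$.
Continue the execution from round $s$ with all the other active validators
following the protocol. The guarantees of $\Pi$ hold in this continuation, so no
conflicting blocks are certified in it. Consider an attended transaction
submitted at round $r\le s-T$. All validators hold it by round $r+\Delta$, and
$\node$ has a witness containing it by round $r+\Delta+\Lambda$. Its client is
awake until round $r+T=r+\Delta+\Lambda+4\Delta$. By
Proposition~\ref{prop.final}(2), the transaction is not late. The two executions
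agree up to round $s$, so neither event in the statement has occurred. Each
event therefore requires at least $t+1$ deviating active validators, of which at
most $f$ are Byzantine.

Item 2. At most $f\le t$ validators deviate. By item 1, the client of every
attended transaction multicasts a receipt. The receipt has no references, so all
validators hold it within $\Delta$ rounds. After $\Lambda$ more rounds, $\node$
has a witness that contains both the transaction and its receipt. Some honest
client is later awake for $4\Delta$ rounds and outputs both, by
Proposition~\ref{prop.final}(2).
\end{proofof}

\begin{proofof}{Theorem~\ref{thm.delay}}
Safety is Proposition~\ref{prop.final}(1). For the rest we use the following
observation. Suppose that at least $t+1-f$ active rational validators have
deviated by round $s$, and let $Y$ be a set of attended transactions that get no
receipt in any continuation from round $s$. In every continuation, each of these
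validators misses $1/m$ of every fee in $Y$. Patience then gives
\begin{equation}\label{eq.price}
 S(s)\ge\frac{t+1-f}m\,\F(Y)=\kappa\F(Y).
\end{equation}
In particular, (\ref{eq.price}) holds whenever $Y$ consists of late transactions
with deadlines at most $s$. Indeed, their clients never sign receipts, nobody
can forge them, and Lemma~\ref{lem.compliance}(1) supplies the deviating
validators if $Y$ is nonempty.

Item 1. Outputs only grow. By Lemma~\ref{lem.precedence}, no honest transaction
submitted at round $r+2\Delta$ or later is in an honest output at any round up
to $s$. So every attended transaction submitted during $[r+2\Delta,s-T]$ is
late, and (\ref{eq.price}) applies.

Item 2. Every attended transaction is late, so $S(s)\ge\kappa W[0,s-T]$ for all
$s$. Let $s$ tend to infinity.

Item 3. We first show that $\node$ never has witnesses for two conflicting
ledgers. Suppose that it has witnesses for conflicting $\ledger_1$ and
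$\ledger_2$ at round $x$. By Lemma~\ref{lem.compliance}(1), at least $t+1-f$
active rational validators have deviated by round $x$. Take any continuation and
any honest transaction submitted at round $x+\Delta$ or later. It was signed
after round $x$, so it is in neither ledger. A ledger $\ledger$ that contains it
is thus a prefix of neither. As $\ledger$ cannot extend both, it conflicts with
one of them. An honest client could output $\ledger$ only at round $x+\Delta$ or
later, after being awake for $2\Delta$ rounds. By Lemma~\ref{lem.delivery} it
then has both witnesses, and so it does not output $\ledger$. Hence the
transaction gets no receipt. By (\ref{eq.price}),
$S(x)\ge\kappa W[x+\Delta,\infty)=\infty$. This is impossible, because the
budget and the rewards received by round $x$ are finite. So
Proposition~\ref{prop.final}(2) applies, and no honest client freezes.

Now let $\tx$ be submitted at round $r$. The round $s$ of the statement exists
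because $W[0,\infty)=\infty$. Suppose that $\tx$ is in no honest output at round
$s$. By Lemma~\ref{lem.precedence}, every honest fee received by round $s$
belongs to a transaction submitted before round $r+2\Delta$. That transaction is
attended, since it has a receipt. The adversary gets at most $f/m$ of each such
fee, so
\[
 S(s)\le\B+\frac fm\,W[0,r+2\Delta]<\kappa W[r+2\Delta,s-T],
\]
contrary to item 1. Some honest client has therefore output a ledger containing
$\tx$ by round $s$. It relayed the witness at least $2\Delta$ rounds earlier, so
$\node$ has the witness by round $s$. By Proposition~\ref{prop.final}(2), $\tx$
is settled by round $s$.

The value $\kappa^*$ results from $m=2k-1$ and $t=k-1$.
\end{proofof}

For the impossibility we need to split the committee into two sides, either of
which is cheap to buy.

\begin{lemma}[Cheap halves]\label{lem.halves}
Let the validators have nonnegative rewards of sum at most $V$. They can be
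partitioned into sets $Q_1$ and $Q_2$, each of size between $f$ and $k$, such
that in each set the rewards other than the $f$ largest sum to at most
$\kappa^*V$.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem.halves}}
Sort the rewards as $x_1\ge\dots\ge x_n$ and put $x_{n+1}=0$. Let $Q_1$ take the
odd positions and $Q_2$ the even ones. Their sizes are $k$ and
$n-k\in\{k-1,k\}$, and $k-1\ge f$. Since $x_{2i}\le x_{2i-1}$, it suffices to
bound the sum for $Q_1$. Put $d_j=x_j-x_{j+1}\ge0$. Then
\[
 \sum_{j=1}^n j\,d_j=\sum_{j=1}^n x_j\le V,\qquad
 \sum_{i=f+1}^k x_{2i-1}=\sum_{j=1}^n d_j\max\{0,\lceil j/2\rceil-f\}.
\]
Let $u=\lceil j/2\rceil$, so that $1\le u\le k$ and $2u-1\le j$. The ratio
$(u-f)/(2u-1)=\frac12-(f-\frac12)/(2u-1)$ increases with $u$, because $f\ge1$.
Hence $\max\{0,u-f\}\le\kappa^*(2u-1)\le\kappa^*j$, and the second sum is at
most $\kappa^*V$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm.optimal}}
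\emph{Choice of $r^\circ$ and $Z$.} For a set $Q$ of validators and a workload
$\omega$, define the \emph{solo run} of $(Q,\omega)$ as follows. The members of
$Q$, the clients of $\omega$ and one full node follow the protocol. Everyone
else is silent, and every message takes exactly $\Delta$ rounds. Full nodes have
no identities, so it does not matter which one takes part. Call $Q$
\emph{productive} if, for every finite set of clients, there is a workload
$\omega$ avoiding that set such that some client outputs a transaction of
$\omega$ in the solo run of $(Q,\omega)$.

For each unproductive $Q$, fix a finite set $Z_Q$ of clients for which no such
workload exists. For each productive $Q$ in turn, fix a workload $\omega_Q$ that
avoids the clients of the workloads chosen before, and a ledger $\ledger_Q$ that
is output in its solo run and contains one of its transactions. We cut
$\omega_Q$ off after the round of this output, so that it has finitely many
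clients and they sleep from then on. Let $r^\circ$ be a round by which all these
outputs have occurred. Let $Z$ contain all the sets $Z_Q$ and the clients of all
the workloads $\omega_Q$.

\emph{Payments.} Let $\omega$ be a workload as in the statement. Apply
Lemma~\ref{lem.halves} to the rewards in $E$, which is possible by condition
(b). Whichever of $Q_1$ and $Q_2$ the adversary needs, he corrupts its $f$
best-paid members. He pays each of its other members, of whom there are at most
$k-f$, its reward in $E$ plus $\varepsilon/n$. This costs at most
$\kappa^*V+\varepsilon$. It remains to show that one of the two sides can halt
the ledger without creating evidence.

\emph{Case 1: some $Q_i$ is unproductive.} The adversary takes the other side
and keeps it silent, along with his full nodes. He delays every message by
exactly $\Delta$. The execution is the solo run of $(Q_i,\omega)$. As $\omega$
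avoids $Z_{Q_i}$, no client outputs a transaction of $\omega$. The recruits sign
nothing, so there is no evidence against them.

\emph{Case 2: both sides are productive.} Write $\omega_i$ and $\ledger_i$ for
$\omega_{Q_i}$ and $\ledger_{Q_i}$. Let group $i$ consist of $Q_i$, the clients
of $\omega_i$ and a full node $\mathsf F_i$. Consider the run in which both
groups and the clients of $\omega$ execute the code of the protocol. Messages
sent from one group to the other by round $r^\circ$ are dropped, and all other
messages take exactly $\Delta$ rounds. The clients of $\omega$ sleep through
round $r^\circ$. Until then group $i$ behaves as in its solo run, so one of its
clients outputs $\ledger_i$. The workloads $\omega_1$ and $\omega_2$ have no
client in common. By condition (a), each of $\ledger_1$ and $\ledger_2$ contains
a transaction that the other lacks, and so they conflict.

For each $i\in\{1,2\}$, this run is a legal execution $E_i$ of the synchronous
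model. In $E_i$, the clients of $\omega$ and of $\omega_i$ are honest,
$\mathsf F_i$ is the honest full node, and the members of $Q_i$ follow the
protocol. The other group deviates: it sends nothing to group $i$ up to round
$r^\circ$, and ignores what group $i$ sends to it up to that round. The protocol
is always safe, so in $E_i$ no output of a client of $\omega$ conflicts with
$\ledger_i$. These outputs are the same in $E_1$ and $E_2$. A ledger that
conflicts with neither of two conflicting ledgers is a prefix of both. By
condition (a), such a prefix contains no transaction of $\omega$, $\omega_1$ or
$\omega_2$.

The adversary now takes $Q_1$, runs $\mathsf F_1$, and corrupts the clients of
$\omega_1$ and $\omega_2$. With $\node$ in the role of $\mathsf F_2$, he
reproduces this run. The honest clients are those of $\omega$, and they output
no transaction of $\omega$. They output none of his transactions either, so he
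pays no fees. The members of $Q_1$ sign exactly the messages that they sign in
$E_1$, where they follow the protocol. By condition (c), none of them is
penalized.
\end{proofof}

\end{document}
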